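# Asymptotically Optimal Reference Tracking With Power Directionality Constraints: Stable Passive Plants With Two Known Disturbance Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valves in a stormwater network can only dissipate energy, which places power directionality constraints on feedback. Performance-guaranteed control (PGC) handles these constraints using only the mean and covariance of the disturbance, and its mean-square tracking error is no larger than that of the best static gain. We replace this bound by the optimum over all causal controllers. The plant is passive and open-loop stable, and the disturbance is i.i.d. and known to the controller after one step. Given only the two moments, one controller attains the optimal long-run error for every disturbance law. For a scalar disturbance, its excess error over $T$ steps is $O(T^{-1/2})$, uniformly over all laws with the given moments, and this order is optimal. For a vector disturbance without feedthrough, the bound holds with an extra factor $\log T$. With vector feedthrough, there is a plant on which no controller converges uniformly. Finally, on a single reservoir, PGC can exceed the optimal error by an arbitrarily large factor.

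## I. Introduction

Controllable valves let a water utility get more from existing basins without new construction. A valve passes flow only down a pressure gradient, so its flow and pressure differential obey a power directionality constraint (PDC). Semiactive dampers obey the same constraint, and in both settings it makes feedback synthesis nonlinear.

The objective considered here is the mean-square deviation of an output $y_k$ from a set point $y^\star$,

$$J_T=\frac1T\sum_{k=0}^{T-1}\mathcal E|y_k-y^\star|^2,\qquad J=\limsup_{T\to\infty}J_T. \tag{1}$$

Performance-guaranteed control was developed for disturbance rejection under PDCs in [2], [3]. Shell, Moalemi, Kerkez and Scruggs [1] extended it to (1), for i.i.d. disturbances of which only two moments are known. Their main theorem gives $J\le\bar J$ in stationarity, where $\bar J$ is the performance of the best static gain. They point out that it provides neither the margin of improvement nor optimality among causal controllers. The physical limits of semiactive control have been computed by trajectory optimization [4], but with the forcing given in advance.

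We show that, for open-loop stable plants, $\bar J$ can be replaced by the causal optimum $J^\star$, with the same prior knowledge of the disturbance. The controller uses the disturbances it has already observed. For scalar rainfall, which is the case in the application of [1], the excess over the optimal $T$-step controller is at most $CT^{-1/2}$. The constant does not depend on the rainfall law, however heavy its tail.

Learning a disturbance law during operation is a classical idea. Gordienko and Minjárez-Sosa [5] construct average-optimal adaptive policies for unbounded costs when the disturbance has an unknown density. Zhou, Song and Yüksel [6] bound the loss from using an empirical disturbance law when costs are bounded, with parametric rates under discounting. Pla et al. [7] give sample complexity bounds for decision processes with exogenous i.i.d. inputs. Our setting has no density, minorization or bounded cost. Moreover, with only two moments the stage cost is merely integrable, so its sample averages converge at no uniform rate.

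To our knowledge, the uniform rates under two moments and the limit on when they are possible are new. They come from subtracting the optimal cost of recovering from a single shock, which removes the quadratic growth from the quantities to be estimated. This shock cost is an analogue of the fluid value functions used as control variates in queueing networks [8]. We also use discounted planning on an empirical model, as in [9]. For vector disturbances, we use a weighted form of the stability argument of Bousquet, Klochkov and Zhivotovskiy [10], which builds on [11].

Section II states the model. Section III gives the controller, its guarantee and the lower bounds. Section IV compares it with PGC on a reservoir, and Section V concludes.

## II. System Modeling

### A. General Assumptions

We use the plant of [1],

$$\begin{aligned}x_{k+1}&=Ax_k+B_uu_k+B_ww_k,\\ v_k&=C_vx_k+D_uu_k+D_ww_k,\qquad y_k=C_yx_k,\end{aligned}\tag{2}$$

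with $x_k\in\mathbb R^n$ and $w_k\in\mathbb R^{n_w}$. The valves impose $u_k=-\tilde Z_kv_k$, where $\tilde Z_k$ is diagonal with entries in $[0,1]$. Equivalently, $u_k=-Z_k(C_vx_k+D_ww_k)$, where $Z_k=(I+\tilde Z_kD_u)^{-1}\tilde Z_k$ satisfies

$$Z^T\big[I+\tfrac12(D_u+D_u^T)\big]Z-\tfrac12(Z+Z^T)\preceq0. \tag{3}$$

We fix any nonempty compact set $\mathbb G$ of solutions of (3). It may be the set of valve gains, or the set of all solutions. We assume:

- **(A1)** $A$ is Schur, and $H_{uv}(z)=D_u+C_v(zI-A)^{-1}B_u$ is positive-real.
- **(A2)** The $w_k$ are i.i.d., with known mean $\mu_w$ and known covariance $S_w\succ0$.
- **(A3)** The initial state is given, and $w_{k-1}$ is known at time $k$.

Passivity and (A2) are assumed in [1]. Stability of $A$ is not listed there, although the theorem of [1] needs it for the feasible gain $\bar Z=0$. Assumption (A3) costs nothing when $x$, $u$ and $v$ are recorded, because these reveal $B_ww$ and $D_ww$, and any remaining components of $w$ can be dropped from the model.

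A controller is *admissible* if $Z_k\in\mathbb G$ is a measurable, possibly randomized, function of $w_0,\dots,w_{k-1}$. Let $\nu$ be the law of $\xi_k=S_w^{-1/2}(w_k-\mu_w)$. We write $J_T^\star$ and $J^\star$ for the infima of $J_T$ and $J$ over admissible controllers, which may be designed with full knowledge of $\nu$.

Put $\ell(x)=|C_yx-y^\star|^2$, $A_Z=A-B_uZC_v$ and $B_Z=B_w-B_uZD_w$. Then

$$x_{k+1}=a(x_k,Z_k)+M_{Z_k}\xi_k,\qquad a(x,Z)=A_Zx+B_Z\mu_w,\quad M_Z=B_ZS_w^{1/2}. \tag{4}$$

Throughout, $C$ and the constants in $O(\cdot)$ depend only on the plant, $\mathbb G$, $y^\star$, $\mu_w$ and $S_w$. **They never depend on $\nu$.** For a measure $\pi$, we write $\pi f=\int f\,d\pi$.

**Lemma 1.** *In suitable state coordinates, $\|A_Z\|\le\rho<1$ for all $Z\in\mathbb G$.*

*Proof.* The Hermitian part of $H_{uv}+I$ is positive definite on the unit circle. The strict Kalman–Yakubovich–Popov lemma [12] therefore gives $X=X^T$ and $\delta>0$ such that, for all $x,u$,

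$$(Ax+B_uu)^TX(Ax+B_uu)-x^TXx\le2u^T(C_vx+D_uu+u)-\delta|x|^2.$$

Taking $u=0$ shows that $X\succ0$, since $A$ is Schur. For $u=-ZC_vx$, the first term on the right is nonpositive by (3). Now use the coordinates $X^{1/2}x$. ∎

We work in these coordinates. Every admissible controller then satisfies

$$|x_k|\le\rho^k|x_0|+C\sum_{j<k}\rho^{k-1-j}(1+|\xi_j|),\qquad \mathcal E|x_k|^2\le C(1+\rho^{2k}|x_0|^2). \tag{5}$$

### B. Application to Watersheds

In the watershed model of [1], the head differentials are $C_hx$, and $D_u=\frac12C_hB_u$ and $D_w=\frac12C_hB_w$. Spatially uniform rainfall gives $n_w=1$.

State measurement alone then implies (A3), provided $B_w\neq0$. Indeed,

$$x_{k+1}-A_{Z_k}x_k=(I-\tfrac12B_uZ_kC_h)B_ww_k,$$

and the first factor has the same determinant as $I-Z_kD_u$. That matrix is nonsingular, because $u=Z_kD_uu$ and (3) imply $|u|^2\le0$.

## III. Control Synthesis

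### A. Static Feedback and Performance-Guaranteed Control

For a continuous function $V$ of at most quadratic growth and a number $\lambda$, let

$$\phi(x,Z)=\ell(x)+\int V(a(x,Z)+M_Z\xi)\,d\nu-V(x)-\lambda .$$

Since $\xi_k$ is independent of $(x_k,Z_k)$, telescoping gives, for every admissible controller,

$$TJ_T=T\lambda+\sum_{k<T}\mathcal E\phi(x_k,Z_k)+V(x_0)-\mathcal EV(x_T). \tag{6}$$

Theorem 1 of [1] is the stationary form of (6) for a static gain $\bar Z$ with mean state $\bar\mu_x$ and performance $\bar J$. It takes $\lambda=\bar J$ and

$$V(x)=(x-\bar\mu_x)^TP(x-\bar\mu_x)+2L^T(x-\bar\mu_x),$$

where $P=A_{\bar Z}^TPA_{\bar Z}+C_y^TC_y$ and $L=(A_{\bar Z}-I)^{-T}C_y^T(y^\star-C_y\bar\mu_x)$. For this choice $\phi(x,\bar Z)=0$. PGC minimizes $\phi(x_k,\cdot)$, and so $J_{\rm PGC}\le\bar J$.

To certify optimality, we need a $V$ for which $\min_Z\phi(x,Z)$ is close to zero from both sides.

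### B. Asymptotically Optimal Control

The design has two stages. The first uses no disturbance data. Define the *shock cost*

$$\Gamma(x)=\inf_{Z_0,Z_1,\ldots\in\mathbb G}\ \sum_{k\ge0}|C_yA_{Z_{k-1}}\cdots A_{Z_0}x|^2 .$$

By Lemma 1, it is an infimum of uniformly bounded positive semidefinite quadratic forms. Hence $\Gamma(tx)=t^2\Gamma(x)$ for all real $t$, and

$$\begin{gathered}\Gamma(x)=|C_yx|^2+\min_Z\Gamma(A_Zx),\\ |\Gamma(x)-\Gamma(x')|\le C|x-x'|(|x|+|x'|),\\ |\Gamma(x+e)-\Gamma(x)-\Gamma(e)|\le C|x||e|.\end{gathered}\tag{7}$$

For the last inequality, assume by symmetry that $|e|\le|x|$ and use the second.

The second stage uses a record of $2N$ normalized disturbances, $N\ge2$, split into halves $\xi_1,\dots,\xi_N$ and $\zeta_1,\dots,\zeta_N$. Set

$$\pi=\frac1N\sum_i\delta_{\xi_i},\qquad c(Z)=n_w\frac{\sum_i\Gamma(M_Z\zeta_i)}{\sum_i|\zeta_i|^2}. \tag{8}$$

If every $\zeta_i$ vanishes, replace $\zeta_1$ by a fixed unit vector in (8). The function $c$ estimates $c_\nu(Z)=\int\Gamma(M_Z\xi)\,d\nu$. For $n_w=1$ the two are equal, so the second half of the record is not needed.

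Let $r_N=N^{-1/2}$ if $n_w=1$, and $r_N=N^{-1/2}\log N$ otherwise. Put $\epsilon=r_N/2$, and let $V$ and $Q$ solve

$$\begin{aligned}Q(x,Z)&=\ell(x)+c(Z)+\int\big[V(a(x,Z)+M_Z\xi)-\Gamma(M_Z\xi)\big]\,d\pi,\\ V(x)&=\epsilon\,\Gamma(x)+(1-\epsilon)\min_{Z\in\mathbb G}Q(x,Z).\end{aligned}\tag{9}$$

Lemma 2 shows that iterating (9) from $V=\Gamma$ converges. Let $\lambda=\epsilon V(0)/(1-\epsilon)$. Let $\kappa_N$ be any feedback law $x\mapsto Z\in\mathbb G$, measurable in $x$ and the record, such that

$$Q(x,\kappa_N(x))\le\min_ZQ(x,Z)+\epsilon(1+|x|^2). \tag{10}$$

We *accept* the record if $\int|\xi|^{4/3}d\pi\le n_w+1$. If it is rejected, we instead take $\kappa_N$ to be any fixed gain in $\mathbb G$, and set $\lambda=0$.

The controller $\mathcal K^\circ$ uses any feasible gain for $k<4$. For $N=2,4,8,\ldots$, it designs $\kappa_N$ from the first $2N$ disturbances and applies $Z_k=\kappa_N(x_k)$ for $2N\le k<4N$.

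**Theorem 1.** *Assume (A1)–(A3). For $T\ge2$, define*

$$\Delta(T)=\begin{cases}T^{-1/2}&\text{if }n_w=1,\\ T^{-1/2}\log T&\text{if }n_w\ge2\text{ and }D_w=0,\\ T^{-1/2}\log T+(\mathcal E|\xi|^p)^{2/p}\,T^{2/p-1}&\text{otherwise, for any }p\in[2,4].\end{cases}$$

*Then the following hold for every law $\nu$.*

*(a) The optimum $J^\star$ does not depend on $x_0$, and*

$$\lim_{T\to\infty}J_T(\mathcal K^\circ)=J^\star\le J_{\rm PGC}\le\bar J .$$

*(b) For every $T\ge2$,*

$$J_T(\mathcal K^\circ)\le J_T^\star+C\Delta(T)+C|x_0|^2/T .$$

*(c) If the static law $\kappa_N$ is designed from an independent record, then $\mathcal EJ(\kappa_N)\le J^\star+C\Delta(N)$, where the expectation is over the record. If $n_w=1$, then also $\mathcal E|\lambda-J^\star|\le CN^{-1/2}$.*

### C. Proof of Theorem 1

Let $\bar c=n_w\max_{Z,\,|\xi|=1}\Gamma(M_Z\xi)$. Call a pair $(\pi,c)$ *regular* if:

- $\pi$ is a probability measure with finite second moment and $\int|\xi|^{4/3}d\pi\le2(n_w+1)$;
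- $c:\mathbb G\to[0,\bar c]$ is continuous.

Every accepted record gives a regular pair, and $(\nu,c_\nu)$ is regular. In Lemmas 2–4, the pair is regular, $\epsilon\in(0,\frac12]$ is arbitrary, and the constants depend on neither.

Define

$$F(x,e)=V(x+e)-V(x)-\Gamma(e),\qquad f_{x,Z}(\xi)=F(a(x,Z),M_Z\xi),$$

so that

$$Q(x,Z)=\ell(x)+c(Z)+V(a(x,Z))+\pi f_{x,Z}. \tag{11}$$

**Lemma 2.** *Equation (9) has a unique continuous solution for which $V-\Gamma$ has at most linear growth, and iteration from $\Gamma$ converges to it. Moreover:*

*(i) Both $|V(x)-V(x')|$ and $|Q(x,Z)-Q(x',Z)|$ are at most $C|x-x'|(1+|x|+|x'|)$.*

*(ii) $|F(x,e)|\le C(1+|x|)|e|$. Hence $|f_{x,Z}(\xi)|\le C(1+|x|)|\xi|$.*

*(iii) $|\min_ZQ(x,Z)-V(x)-\lambda|\le C\epsilon|x|$.*

*(iv) If $V'$ is the solution for a regular pair $(\pi',c)$ with $\pi'-\pi=(\delta_{\xi'}-\delta_\xi)/N$, then*

$$|V(x)-V'(x)|\le C(1+|x|)\,\frac{|\xi|+|\xi'|}{N\epsilon}.$$

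*Proof.* Let $\Pi_Zh(x)=\int h(a(x,Z)+M_Z\xi)\,d\pi$. There is a constant $b\ge1$ such that $\Pi_Z$ maps the function $|x|$ to a function bounded by $\rho|x|+b$. Iterating this bound shows that, for any $D\ge0$ of at most linear growth,

$$D\le\beta(1+|x|)+(1-\epsilon)\sup_Z\Pi_ZD\quad\Longrightarrow\quad D\le C\beta(1+|x|)/\epsilon. \tag{12}$$

With $U=V-\Gamma$, equation (9) reads

$$U=(1-\epsilon)\min_Z\{g(\cdot,Z)+\Pi_ZU\},$$

where

$$\begin{aligned}g(x,Z)&=\ell(x)-\Gamma(x)+c(Z)+\int[\Gamma(a(x,Z)+M_Z\xi)-\Gamma(M_Z\xi)]\,d\pi\\ &=|C_yx|^2+\Gamma(A_Zx)-\Gamma(x)+O(1+|x|).\end{aligned}$$

The second line follows from (7), which then also gives $|\min_Zg|\le C(1+|x|)$. So the map preserves continuous functions of at most linear growth.

The weight $W=2b/\epsilon+|x|$ satisfies $\Pi_ZW\le(1+\epsilon/2)W$. The map is therefore a contraction in the norm $\sup|U|/W$, with modulus at most $1-\epsilon/2$. This proves existence, uniqueness and convergence. Applying (12) to $|U|$ gives $|\epsilon U(0)|\le C$.

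(i) Choose $s_0\ge1$ with $\rho'=\rho(1+2b/s_0)<1$, and let $d(x,x')=|x-x'|(s_0+|x|+|x'|)$. The increments of $\ell$ and $\Gamma$ are bounded by $K_0d$ for a constant $K_0$. If those of $V$ are bounded by $Kd$, then those of $Q(\cdot,Z)$ are bounded by $(K_0+\rho'K)d$. The bound with $K=K_0/(1-\rho')$ is thus preserved by the iteration, and it passes to the limit.

(ii) The function $U_0=U-U(0)$ satisfies

$$U_0=(1-\epsilon)\min_Z\{g+\Pi_ZU_0\}-\epsilon U(0).$$

With $s=\sup|U_0|/(1+|x|)<\infty$, this gives

$$|U_0(x)|\le C(1+|x|)+s(1+b+\rho|x|).$$

Outside a fixed ball, the right side is at most $(C+\frac{1+\rho}2s)(1+|x|)$. Inside the ball, $|U_0(x)|\le C|x|$ by (i). Thus $s\le C$, and $|U_0(x)|\le C|x|$ everywhere.

If $|e|\le1+|x|$, claim (ii) follows from (i). Otherwise, use (7) and

$$F(x,e)=[\Gamma(x+e)-\Gamma(x)-\Gamma(e)]+U_0(x+e)-U_0(x).$$

(iii) By (9), $\min_ZQ-V-\lambda=\epsilon U_0/(1-\epsilon)$.

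(iv) By (11) and (ii), changing $\pi$ to $\pi'$ with $V$ held fixed changes $Q$ by at most $C(1+|x|)(|\xi|+|\xi'|)/N$. Apply (12), for the measure $\pi'$, to $D=|V-V'|$. ∎

The next lemma shows that $F$ is nearly convex along rays. It is what removes the logarithm for scalar disturbances.

**Lemma 3.** *Let $G(x,e)=(1+|x|)^{4/3}|e|^{2/3}$. For $0<\theta<1$,*

$$F(x,\theta e)-\theta F(x,e)\le C(1-\theta)\,G(x,e).$$

*Proof.* For a function $h$, put

$$\mathcal D_h(x,e)=h(x+\theta e)-\theta h(x+e)-(1-\theta)h(x)+\theta(1-\theta)\Gamma(e).$$

The left side of the claim is $\mathcal D_V$. Writing $Q_*=\min_ZQ$, we have $\mathcal D_V=\epsilon\mathcal D_\Gamma+(1-\epsilon)\mathcal D_{Q_*}$.

Let $Z$ be a measurably chosen minimizer of $Q(x+e,\cdot)$, and let $\psi=Q(x,Z)-Q_*(x)$. By (11) and Lemma 2, $\psi\le C(1+|x|)^2$. Since $Z$ is optimal at $x+e$, Lemma 2(i) also gives $\psi\le C|e|(1+|x|+|e|)$. Using the first bound when $|e|>1+|x|$ and the second otherwise, we obtain $\psi\le CG(x,e)$.

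Now bound $Q_*(x+\theta e)$ by $Q(x+\theta e,Z)$ and expand with (9). The stage cost contributes $-\theta(1-\theta)|C_ye|^2$, and the terms that do not depend on the state cancel. Hence

$$\begin{aligned}\mathcal D_{Q_*}(x,e)\le{}&(1-\theta)\psi+\int\mathcal D_V(a(x,Z)+M_Z\xi,A_Ze)\,d\pi\\ &+\theta(1-\theta)\big[\Gamma(e)-|C_ye|^2-\Gamma(A_Ze)\big].\end{aligned}$$

The bracket is nonpositive by (7).

The same argument, with $|C_yx|^2+\Gamma(A_Zx)$ in place of $Q$, gives

$$\mathcal D_\Gamma(x,e)\le C(1-\theta)G(x,e)+\mathcal D_\Gamma(A_{Z'}x,A_{Z'}e)$$

for some $Z'\in\mathbb G$. Iterating this and using Lemma 1 yields $\mathcal D_\Gamma\le C(1-\theta)G$. Consequently,

$$\mathcal D_V(x,e)\le C(1-\theta)G(x,e)+(1-\epsilon)\int\mathcal D_V(a(x,Z)+M_Z\xi,A_Ze)\,d\pi .$$

Iterate once more. This generates a process $(x_k,e_k)$ driven by independent samples from $\pi$, with $|e_k|\le\rho^k|e|$. The first bound in (5) and regularity give $\mathcal E(1+|x_k|)^{4/3}\le C(1+|x|)^{4/3}$. Thus $\sum_k\mathcal EG(x_k,e_k)\le CG(x,e)$. By Lemma 2(ii), the remainder after $k$ steps is at most $C(1+|x|)\rho^k|e|$, which tends to zero. ∎

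We measure the error of the pair $(\pi,c)$ by

$$\eta_1=\sup_{x,Z}\frac{|(\nu-\pi)f_{x,Z}|}{1+|x|^2},\qquad \eta_2=\max_Z(c_\nu-c)-\min_Z(c_\nu-c),$$

and put $\eta=\epsilon+\eta_1+\eta_2$. Note that $\eta\le C$.

**Lemma 4.** *The optimum $J^\star$ does not depend on $x_0$, and $T|J_T^\star-J^\star|\le C(1+|x_0|^2)$. Moreover, with $\lambda'=\lambda+\min_Z(c_\nu-c)$, we have $|\lambda'-J^\star|\le C\eta$, and every law $\kappa$ satisfying (10) obeys*

$$TJ_T(\kappa)\le TJ^\star+C\eta T+C(1+|x_0|^2). \tag{13}$$

*Proof.* Use (6) with $V$ and $\lambda'$. By (11),

$$\phi=(Q-V-\lambda)+(\nu-\pi)f_{x,Z}+(c_\nu-c)-\min_Z(c_\nu-c).$$

By Lemma 2(iii), $\phi\ge-C\eta(1+|x|^2)$ for all $Z$, while $\phi\le C\eta(1+|x|^2)$ for $Z=\kappa(x)$.

Let $E=C\eta T+C(1+|x_0|^2)$. By (5), (6) and Lemma 2(i), every admissible controller has $TJ_T\ge T\lambda'-E$, and $\kappa$ has $TJ_T\le T\lambda'+E$. This proves

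$$|\lambda'-J^\star|\le C\eta,\qquad T|J_T^\star-\lambda'|\le E,$$

and hence (13). For the first two claims, take $(\pi,c)=(\nu,c_\nu)$, so that $\eta=\epsilon$. Since $\lambda'$ does not depend on $x_0$, both follow by letting $\epsilon\to0$. ∎

It remains to bound $\eta$ for the pair (8). For vector disturbances we need the following inequality. It is a weighted version of the moment bound in [10], proved by the same nested partitions. Below, $\sigma$ is a vector of independent fair signs, $\|\cdot\|_q$ is the $L^q$ norm, and $\alpha_B$ is the restriction of a vector $\alpha$ to an index set $B$.

**Lemma 5.** *Let $g_i:\{\pm1\}^N\to\mathbb R$ satisfy $|g_i|\le\alpha_i$ for $i=1,\dots,N$, with $N\ge2$. Suppose that flipping any $\sigma_j$ changes $g_i$ by at most $\alpha_i\alpha_j/\epsilon$. Then, for $q\ge2$,*

$$\Big\|\sum_i\sigma_ig_i(\sigma)\Big\|_q\le\sqrt q\,|\alpha|+Cq\,|\alpha|^2\log N/\epsilon .$$

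*Proof.* Take nested partitions of $\{1,\dots,N\}$, from a single block at level $0$ to singletons at level $l_*=\lceil\log_2N\rceil$, with each block splitting into at most two. Let $g_i^l$ be the average of $g_i$ over the signs in the level-$l$ block containing $i$.

The $g_i^0$ are constants, so Khintchine's inequality gives $\|\sum\sigma_ig_i^0\|_q\le\sqrt q|\alpha|$. Also $\sum|g_i-g_i^{l_*}|\le|\alpha|^2/\epsilon$.

Consider a level-$l$ block $B$ with sibling $B'$, possibly empty. For $i\in B$, the difference $d_i=g_i^l-g_i^{l-1}$ does not depend on $\sigma_B$, and it has mean zero over $\sigma_{B'}$. The bounded-differences inequality [13] gives $\|d_i\|_q\le C\sqrt q\,\alpha_i|\alpha_{B'}|/\epsilon$.

Apply Khintchine's inequality in $\sigma_B$, followed by the triangle inequality in $L^{q/2}$:

$$\Big\|\sum_{i\in B}\sigma_id_i\Big\|_q\le\sqrt q\Big(\sum_{i\in B}\|d_i\|_q^2\Big)^{1/2}\le Cq\,|\alpha_B||\alpha_{B'}|/\epsilon .$$

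The blocks of each level therefore contribute at most $Cq|\alpha|^2/\epsilon$ in total. Sum over the levels. ∎

**Lemma 6.** *Let $\mathcal R$ be the event that the record is accepted, and let $\omega_N=N^{-1}\mathcal E(\sum_i|\zeta_i|^4)^{1/2}$. Then*

$$\Pr(\mathcal R^c)\le CN^{-1/2},\qquad \mathcal E[\eta_1\mathbf 1_{\mathcal R}]\le Cr_N,\qquad \mathcal E\eta_2\le C\omega_N .$$

*If $n_w=1$ or $D_w=0$, then $\eta_2=0$.*

*Proof.* **Acceptance.** The variables $Y_i=|\xi_i|^{4/3}$ satisfy $\mathcal EY_i\le n_w$ and $\mathcal EY_i^{3/2}=n_w$. The von Bahr–Esseen inequality [14] gives

$$\mathcal E\Big|\sum_i(Y_i-\mathcal EY_i)\Big|^{3/2}\le2N\,\mathcal E|Y_1-\mathcal EY_1|^{3/2}\le CN .$$

Markov's inequality completes the first bound.

**The error $\eta_1$ for $n_w=1$.** Fix $x$ and $Z$. Write $f=f_{x,Z}$ and $h(t)=f(t)/t$. By Lemma 2, we have $f(0)=0$, $|f'|\le C(1+|x|)$ almost everywhere on $[0,1]$, and $|h|\le C(1+|x|)$.

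For $1\le s<t$, Lemma 3 with $e=M_Zt$ and $\theta=s/t$ gives

$$h(s)-h(t)\le C(1+|x|)^{4/3}\,t^{2/3}\,\frac{t-s}{st}.$$

The function $h$ is locally Lipschitz, so $h'(t)\ge-C(1+|x|)^{4/3}t^{-4/3}$ almost everywhere on $[1,\infty)$. This lower bound is integrable and $h$ is bounded. Hence $\int_1^\infty|h'|\le C(1+|x|^2)$.

For $t>0$,

$$f(t)=\int_0^1f'(s)\,\mathbf 1_{\{s<t\le1\}}\,ds+h(1)\,t\,\mathbf 1_{\{t>1\}}+\int_1^\infty h'(s)\,t\,\mathbf 1_{\{t>s\}}\,ds .$$

The same argument applies to $t<0$. Therefore, on $\mathcal R$,

$$\eta_1\le C\sum_{j=0}^1\sup_I\big|(\nu-\pi)(t^j\mathbf 1_I)\big|,$$

where $I$ ranges over intervals. The right side no longer involves $V$.

Symmetrize with independent signs and sort the sample. A sum over an interval is then a difference of two partial sums. By Doob's $L^2$ inequality, the expectation of each supremum is at most $8N^{-1}\mathcal E(\sum_i\xi_i^{2j})^{1/2}\le8N^{-1/2}$.

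**The error $\eta_1$ for $n_w\ge2$.** Condition on the $\zeta_i$, which fixes $c$. Let $\xi'_1,\dots,\xi'_N$ be an independent copy of the first half of the record, with empirical measure $\pi'$ and acceptance event $\mathcal R'$. Jensen's inequality gives

$$\mathcal E[\eta_1\mathbf 1_{\mathcal R}]\le\mathcal E[Y\mathbf 1_{\mathcal R}],\qquad Y=\sup_{x,Z}\frac{|(\pi'-\pi)f_{x,Z}|}{1+|x|^2},$$

where $f$ is still computed from $(\pi,c)$.

On $\mathcal R\setminus\mathcal R'$, we have $Y\le C(1+\pi'|\xi|)$. Since $\Pr(\mathcal R'^c)$ and $\mathcal E\big|(\pi'-\nu)|\xi|\big|$ are both $O(N^{-1/2})$, this event contributes $O(N^{-1/2})$.

The rest of $\mathcal R$ lies in the event

$$\mathcal S=\big\{(\pi+\pi')|\xi|^{4/3}\le2(n_w+1)\big\}.$$

Swapping any $\xi_i$ with $\xi_i'$ preserves both $\mathcal S$ and the joint law. On $\mathcal S$, every swapped sample gives a regular pair.

Fix the samples in $\mathcal S$, swap at the indices where $\sigma_i=-1$, and let $f^\sigma$ be the resulting function. Then $Y$ becomes $\sup_{x,Z}|S_{x,Z}|$, where

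$$S_{x,Z}=\sum_i\sigma_ig_i,\qquad g_i=\frac{f^\sigma_{x,Z}(\xi_i')-f^\sigma_{x,Z}(\xi_i)}{N(1+|x|^2)} .$$

Lemma 2(ii) and (iv) verify the hypotheses of Lemma 5, with $\alpha_i=C(1+|\xi_i|+|\xi_i'|)/N$. These weights satisfy $\mathcal E|\alpha|^2\le C/N$.

Cover $\{|x|\le N\}\times\mathbb G$ by a $1/N$-net with at most $N^C$ points. Lemma 5 with $q=2+\log N$ bounds the expected maximum of $|S_{x,Z}|$ over the net by

$$C\Big(\sqrt{\frac{\log N}N}+\frac{\log^2N}{N\epsilon}\Big)\le Cr_N .$$

By Lemma 2 and (7), the function $f^\sigma_{x,Z}(\xi)/(1+|x|^2)$ is Lipschitz in $(x,Z)$ with constant $C(1+|\xi|^2)$. Passing from the net to the whole set therefore costs $O(1/N)$ in expectation. For $|x|>N$, Lemma 2(ii) gives $|S_{x,Z}|\le C\sum_i\alpha_i/N$, which also has expectation $O(1/N)$.

**The error $\eta_2$.** If $n_w=1$, then $c=c_\nu$. If $D_w=0$, neither function depends on $Z$.

In general, let $\tilde c(Z)=N^{-1}\sum_i\Gamma(M_Z\zeta_i)$ and $\hat s=N^{-1}\sum_i|\zeta_i|^2$, using the unmodified sample. Then $\tilde c=c\,\hat s/n_w$, so $|c-\tilde c|\le C|\hat s-n_w|$. Symmetrization gives $\mathcal E|\hat s-n_w|\le2\omega_N$.

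Given the $\zeta_i$, the process $Z\mapsto\sum_i\sigma_i\Gamma(M_Z\zeta_i)$ has sub-Gaussian increments with scale $C\|Z-Z'\|(\sum_i|\zeta_i|^4)^{1/2}$, by (7). The set $\mathbb G$ is bounded and finite-dimensional. Symmetrization and Dudley's entropy bound [13] therefore give $\mathcal E\max_Z|\tilde c-c_\nu|\le C\omega_N$. ∎

*Proof of Theorem 1.* Splitting the sample at any level $R$ gives

$$\omega_N\le R^2N^{-1/2}+\mathcal E\big[|\xi|^2\mathbf 1_{\{|\xi|>R\}}\big],$$

so $\omega_N\to0$ for every $\nu$. For $p\in[2,4]$, the inequality $(\sum|\zeta_i|^4)^{1/2}\le(\sum|\zeta_i|^p)^{2/p}$ and concavity give

$$\omega_N\le(\mathcal E|\xi|^p)^{2/p}N^{2/p-1}.$$

Let $e_N=r_N$ if $n_w=1$ or $D_w=0$, and $e_N=r_N+\omega_N$ otherwise. Then $e_N\to0$ and $e_N\le\Delta(N)$.

Part (c) follows from Lemmas 4 and 6. On $\mathcal R^c$ we use $J\le C$, which holds for every controller by (5). For $n_w=1$ we use $\lambda'=\lambda$.

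Now consider the part of the epoch $[2N,4N)$ that precedes time $T$, and condition on the disturbances before time $2N$. Apply (13), starting from $x_{2N}$, if the record is accepted, and apply (5) otherwise. By Lemma 6, the expected cost on this part exceeds its length times $J^\star$ by at most

$$CNe_N+C(1+\mathcal E|x_{2N}|^2).$$

Summing over the epochs and using (5),

$$T\big(J_T(\mathcal K^\circ)-J^\star\big)\le C\sum_{N=2,4,\ldots;\ 2N<T}Ne_N+C(\log T+|x_0|^2).$$

The sum is $o(T)$, and it is at most $CT\Delta(T)$. Together with $J_T(\mathcal K^\circ)\ge J_T^\star$ and the bound on $|J_T^\star-J^\star|$ in Lemma 4, this proves (a) and (b). ∎

**Remark 1.** The theorem addresses both questions left open in Remark 1 of [1]. The controller is optimal in the long run among all causal controllers. For scalar rainfall, the computable number $\bar J-\lambda$ gives the optimal margin over static feedback with expected error $O(N^{-1/2})$. No stationary response has to be assumed.

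**Remark 2.** The price is computation. PGC over the full set (3) solves one convex program per step, whereas minimizing $Q$ is generally nonconvex. However, the law is redesigned only $O(\log T)$ times, and the tolerance in (10) allows it to be tabulated. By Lemma 2, the function $(Q-V(0))/(1+|x|^2)$ varies by $O(\epsilon)$ on cells of diameter $\epsilon(1+|x|)$. For $|x|\ge1/\epsilon$, it is within $O(\epsilon)$ of a function of $Z$ and the direction of $x$ alone. A table with $O(\epsilon^{-n}\log(1/\epsilon))$ entries therefore suffices. This is polynomial in $N$ but exponential in the state dimension.

### D. Limits on Performance Guarantees

The three cases of Theorem 1 reflect the problem and not just the design. The proof below uses Le Cam's two-point method [15].

**Theorem 2.** *There are two plants satisfying (A1), each with three states and two valves, for which the following hold for every $T\ge3$ and every admissible controller.*

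*(a) The first plant has $n_w=1$ and $D_w=0$. For some disturbance law on $[2,6]$ with mean $4$ and variance $5/2$,*

$$J_T-J_T^\star\ge T^{-1/2}/78 .$$

*(b) The second plant has $n_w=2$ and $D_w\ne0$. For each $p\in[2,4]$, some disturbance law with mean zero, covariance $\operatorname{diag}(1,2)$ and $\mathcal E|w|^p\le22$ gives*

$$J_T-J_T^\star\ge T^{2/p-1}/72 .$$

*Proof.* Let $\chi_k=x_{1,k}$ in the first plant and $\chi_k=w_{2,k}$ in the second. Both plants are given by

$$\begin{gathered}x_{1,k+1}=w_{1,k},\qquad x_{2,k+1}=\chi_k+4u_{1,k},\qquad x_{3,k+1}=x_{1,k}+8u_{2,k},\\ v_{1,k}=\chi_k+u_{1,k},\qquad v_{2,k}=\tfrac14x_{2,k}+u_{2,k},\end{gathered}$$

with $y=x_3$, $y^\star=\mathcal Ew_1$ and $x_0=(4,0,0)$. The matrix $A$ is nilpotent, and

$$H_{uv}(z)=\begin{bmatrix}1&0\\ z^{-1}&1\end{bmatrix}$$

is strictly positive-real. The valve gains are $Z=\operatorname{diag}(z_1,z_2)$ with $z_i\in[0,\frac12]$.

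Put $s_k=1-4z_{1,k}\in[-1,1]$, $t_k=2z_{2,k}\in[0,1]$ and $d_k=w_{1,k}-y^\star$. The outputs $y_0$ and $y_1$ do not depend on the controller, and

$$y_{k+2}-y^\star=d_k-t_{k+1}s_k\chi_k .$$

Here $s_k$ is chosen before $w_k$ is seen, and $t_{k+1}$ afterwards.

The laws below satisfy $|\chi_k|\ge|d_k|>0$. For each of them, the conditional expectations of $d_k^2\mathbf 1_{\{\pm d_k\chi_k>0\}}$ given the past are constants, denoted $\theta_\pm$.

If $s_k\ge0$, the error cannot be reduced when $d_k\chi_k<0$, so its conditional mean square is at least $\theta_-$. Equality is attained by $s_k=1$ and $t_{k+1}=\max(d_k/\chi_k,0)$. In the same way, $s_k<0$ costs at least $\theta_+$, and $s_k=-1$ can attain this.

Suppose that two laws have $\theta_+-\theta_-=\gamma$ and $\theta_+-\theta_-=-\gamma$, respectively, with $\gamma>0$. Suppose also that their $T$-fold products are within $\frac12$ in total variation. For each $k\le T-3$, the probabilities under the two laws of choosing the wrong sign of $s_k$ then sum to at least $\frac12$. So one of the two laws has

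$$J_T-J_T^\star\ge\frac{\gamma(T-2)}{4T}\ge\frac\gamma{12}.$$

(a) Let $w=4+d$, where

$$\Pr(d=\pm1)=\tfrac14\mp2\beta,\qquad \Pr(d=\pm2)=\tfrac14\pm\beta,\qquad \beta=\frac1{26\sqrt T}.$$

The second law replaces $\beta$ by $-\beta$. Both have the stated moments, and $\gamma=4\beta$. All four probabilities exceed $\frac18$, so the chi-square divergence between the laws, and hence their relative entropy, is at most $320\beta^2$. By Pinsker's inequality, the total variation distance between the products is at most $\sqrt{160T\beta^2}<\frac12$.

(b) Put $\beta=1/(2T)$ and $R=T^{1/p}$, and define $r\in(0,1]$ by $(1-\beta)r^2+\beta R^2=1$. With all signs fair and independent, let

$$w=\begin{cases}r(\pm1,\pm\sqrt2)&\text{with probability }1-\beta,\\ \pm R(1,1)&\text{with probability }2\beta/3,\\ \pm R(1,-2)&\text{with probability }\beta/3 .\end{cases}$$

The second law reverses the sign of $w_2$. Both have mean zero and covariance $\operatorname{diag}(1,2)$, and $\mathcal E|w|^p\le9+25/2$. The products are within $T\beta=\frac12$ in total variation, and $\gamma=\beta R^2/3=T^{2/p-1}/6$. ∎

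**Remark 3.** The rate in Theorem 1(b) is thus optimal for $n_w=1$, and optimal up to $\log T$ for $D_w=0$. With vector feedthrough, it is optimal for $p<4$, and up to $\log T$ for $p=4$. The exponent there is the familiar one for estimating a heavy-tailed mean [16]. At $p=2$, Theorem 2(b) shows that the convergence in Theorem 1(a) cannot in general be made uniform, by any controller.

## IV. Application to Watershed Control

The improvement over PGC can be large even for one basin. Consider a slowly leaking reservoir,

$$x_{k+1}=Ax_k+u_k+w_k,\qquad v_k=x_k+u_k,\qquad y_k=x_k,$$

with $A=1-1/(4y^\star)$ and $x_0>0$. For $y^\star>1/4$, (A1) holds, because $\operatorname{Re}(z-A)^{-1}\ge-1/(1+A)$ on the unit circle. The gain set is $\mathbb G=[0,\frac12]$.

Let the inflow take values in $[\frac12,w_{\max}]$, with mean $1$ and variance $S_w$. Every $S_w>0$ is possible. For example, the inflow may be a base flow of $\frac12$ interrupted by storms of size $1+2S_w$.

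**Proposition 1.** *Fix the inflow law. For all large $y^\star$, we have $J^\star=S_w$. PGC based on the optimal static gain satisfies*

$$\lim_{y^\star\to\infty}\frac{J_{\rm PGC}}{J^\star}=1+\frac{S_w}{16}.$$

*In particular, $J_{\rm PGC}/J(\mathcal K^\circ)$ is unbounded over this family of problems.*

*Proof.* A static gain has mean level $m=1/(1-A+\bar Z)$, which ranges over an interval containing $[2,4y^\star]$ and contained in $(1,\infty)$. Its performance is

$$\bar J=(m-y^\star)^2+S_w\frac{m^2}{2m-1}.$$

This is strictly convex in $m$. For large $y^\star$, its minimizer is interior and satisfies

$$y^\star-m=S_w\frac{m(m-1)}{(2m-1)^2}\in(0,S_w/4).$$

In the notation of Section III-A, $P=m^2/(2m-1)$ and $L=-m(y^\star-m)$. The quadratic used by PGC is therefore minimized at

$$h=m-\frac LP=y^\star+S_w\frac{(m-1)^2}{(2m-1)^2}.$$

PGC chooses $Z_k$ to bring $(A-Z_k)x_k$ as close as possible to $h-1$.

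Consider this rule for any $h\in[y^\star,y^\star+S_w]$, with $y^\star$ large. On the interval $I=[h-\frac12,\,h-1+w_{\max}]$ we have $(A-\frac12)x\le h-1\le Ax$. The target is then met, and $x_{k+1}=h-1+w_k\in I$.

If the level is too low for the target to be met, it rises by at least $\frac18$ without passing above $I$. If it is too high, it falls by at least $1$ without passing below $I$. So the level enters $I$ within a bounded number of steps, and

$$J=S_w+(h-y^\star)^2 .$$

Every admissible controller has $J\ge S_w$, because $w_k$ is independent of $(x_k,Z_k)$. The choice $h=y^\star$ attains this bound. For PGC, $h-y^\star\to S_w/4$, which gives the limit. The last claim follows from Theorem 1(a). ∎

PGC thus keeps the basin above its set point by about a quarter of the inflow variance. Its loss grows as storms become rarer and larger, while the finite-variance hypothesis of Theorem 1 continues to hold.

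## V. Conclusion

For stable passive plants with i.i.d. disturbances, two known moments and the observed disturbance history suffice to attain the causal optimum under power directionality constraints. For scalar rainfall, the excess error has the optimal order $T^{-1/2}$, uniformly over the rainfall law. For vector disturbances, a uniform rate survives in the absence of feedthrough and can fail in its presence. The results do not cover temporally correlated rainfall or lossless basins, and we do not know whether the logarithm in the vector case is necessary.
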